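\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\J}{\mathcal{J}}

\title{Gradient Sequences of Adam for Non-convex Objectives:\\ An Inverse Theorem, Exact Ergodic Rates and a Tauberian Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

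\begin{abstract}
Convergence theorems for Adam usually treat one summary of the gradient norms at a time, such as their minimum, their average or their last value. We determine which entire sequences of gradient norms Adam can produce on smooth non-convex problems with bounded stochastic gradients. Each hyperparameter schedule, monotone or not, has an explicit budget, and we show that the gradient sequence almost surely obeys one inequality involving this budget. Our main result is the converse: every bounded sequence obeying the inequality is, up to a constant, a lower bound for the gradient sequence of a single five-dimensional problem, at every iteration and on every sample path. Three consequences follow. First, for every array of averaging weights we find the exact ergodic rate and a necessary and sufficient condition for convergence. Second, for schedules with vanishing budget increments, we characterize the weights for which ergodic convergence implies non-ergodic convergence. Third, some schedule guarantees a non-increasing rate $r_K$ for the smallest squared gradient norm if and only if $\sum_K(Kr_K)^{-2}<\infty$. In particular, no schedule attains $O(\sqrt{\ln K/K})$. The results include SGD, with or without momentum.
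\end{abstract}

\noindent\textbf{Keywords:} Adam, non-convex optimization, ergodic convergence, Tauberian theorem, lower bounds

\section{Introduction}
We study the minimization of an expected loss,
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d}\ f(\x),\qquad f(\x)=\E_{\xi}[\ell(\x;\xi)],
\end{equation}
where $f$ is smooth but possibly non-convex, and only gradients of sampled losses are available.

Stochastic gradient descent (SGD), which goes back to \citet{rm}, moves against a sampled gradient with step size $\eta_k$. Adam \citep{kb} also averages the gradients, with parameter $\beta_k$, and rescales each coordinate by an average of their squares, with parameter $\theta_k$. \citet{reddi} showed that Adam can diverge. Sufficient conditions for convergence were then given by \citet{chen}, \citet{zou} and \citet{defossez}, among others. Almost sure convergence was studied by \citet{bt} for SGD and by \citet{bb} for Adam, and almost sure rates for SGD by \citet{sebbouh} and \citet{ly}.

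\citet{he} organized such results according to how the sequence $y_k=\|\nabla f(\x^k)\|^2$ is summarized. Convergence is \emph{ergodic} if a weighted average $\sum_k\omega_{n,k}y_k$ tends to zero, and \emph{non-ergodic} if $y_k$ does. They showed that the second implies the first when each fixed index has vanishing weight. For Adam they proved the ergodic rate $O(\ln K/\sqrt K)$ in expectation, almost sure rates arbitrarily close to $o(1/\sqrt K)$, and non-ergodic convergence when $\sum\eta_k^2$ and $\sum\eta_k(1-\theta_k)$ are finite. Their example separating the two notions is a numerical sequence that does not come from an algorithm. This leaves three questions. For which weights does Adam converge, and how fast? For which weights does ergodic convergence of Adam force non-ergodic convergence? Can some schedule reach the rate $1/\sqrt K$? We answer them by describing the sequences $(y_k)$ that can occur.

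The lower bounds we know of do not give such a description. Those of \citet{ds} and \citet{arjevani} choose a new function for each horizon or accuracy, whereas the questions above concern one function over infinite time. \citet{jin} give a necessary and sufficient step size condition for last-iterate stationarity of momentum methods, over oracles with moment bounds. For the last iterate on convex problems, \citet{ks} show that horizon-free schedules must lose a polylogarithmic factor, and \citet{ou} give nearly tight almost sure rates. In form, our main result is closest to the theorem of \citet{gps} that any non-increasing residual curve is possible for GMRES. Table~\ref{tab} compares the non-convex results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Method & Summary of $(y_k)$ & Converse\\
\midrule
\citet{zou} & Adam & uniform output & none\\
\citet{he} & Adam & minimum, uniform, last & none\\
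\citet{ds} & SGD & fixed horizon & one problem per horizon\\
\citet{jin} & momentum methods & last & convergence, moment bounds\\
This paper & Adam and SGD & minimum, all weights & the whole sequence\\
\bottomrule
\end{tabular}
\caption{Related results for non-convex objectives.}\label{tab}
\end{table}

Under the assumptions on the problem made by \citet{he}, we prove the following.
\begin{itemize}
\item The gradient sequence satisfies one budget inequality (Theorem~\ref{th:budget}), and every bounded sequence satisfying it is realized as a lower bound on every sample path (Theorem~\ref{th:inverse}). Hence this inequality implies every guarantee on gradient norms that holds on all problems and is insensitive to constants (Corollary~\ref{cor:complete}).
\item The rates that some schedule can guarantee for the minimum, or for the uniform average, are described by a series test (Theorem~\ref{th:test}). The rate $(\ln K)^{c}/\sqrt K$ is attainable exactly when $c>1/2$.
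\item For every schedule and every array of weights, we give the exact ergodic rate and decide whether ergodic convergence holds (Theorem~\ref{th:weights}).
\item We characterize the weights for which ergodic convergence implies non-ergodic convergence (Theorem~\ref{th:tauber}). For example, let $\eta_k=1/\sqrt k$ and $\theta_k=1-1/k$, and average over the last $N_n$ iterations. This average always converges exactly when $N_n/(\sqrt n\ln n)\to\infty$. Its convergence implies that of $y_k$ exactly when $N_n=O(\sqrt n)$.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:seq} describes the gradient sequences. Sections~\ref{sec:erg} and~\ref{sec:non} treat ergodic and non-ergodic convergence, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
This section introduces the notation, the budget of a schedule, the assumptions and the algorithm.

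\subsection{Notations}
Products, powers and quotients of vectors are taken coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm. We write $\beta_{k:l}=\prod_{i=k}^l\beta_i$, and likewise $\theta_{k:l}$, with empty products equal to one. The letters $c$ and $C$ denote positive constants that may change from line to line. The relation $a\asymp b$ means $ca\le b\le Ca$. A maximum over an empty set is zero.

\subsection{Definitions}
\begin{definition}[Schedule]
A \emph{schedule} consists of a number $\epsilon>0$ and deterministic sequences with
\[
\eta_k>0,\qquad \sup_k\eta_k<\infty,\qquad \sum_k\eta_k=\infty,\qquad 0\le\beta_k\le\beta<1,\qquad 0\le\theta_k\le1 .
\]
\end{definition}

Because of momentum, the $k$-th gradient also acts on later steps. Its total effects through the numerator and the denominator of Adam are measured by
\[
h_k=\sum_{l\ge k}\eta_l\,\beta_{k+1:l},\qquad
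b_k=(1-\theta_k)\sum_{l\ge k}\eta_l\,\beta_{k+1:l}\,\theta_{k+1:l}.
\]
Note that $h_k=\eta_k+\beta_{k+1}h_{k+1}$ and $b_k\le h_k$, and that $\bar h=\sup_kh_k$ is finite. If $\eta_k$ is within constant factors of a non-increasing sequence, as in \citet{he}, then $h_k\asymp\eta_k$ and $b_k\asymp\eta_k(1-\theta_k)$.

\begin{definition}[Blocks and budget]
Let $j(k)=1+\lfloor\sum_{i<k}h_i\rfloor$. The $j$-th \emph{block} is $I_j=\{k:j(k)=j\}$. Put
\[
V_j=\sum_{k\in I_j}h_k^2,\qquad B_j=\sum_{k\in I_j}b_k,\qquad e_j=V_j+B_j^2,\qquad E_n=1+\sum_{j\le n}e_j .
\]
We call $(E_n)$ the \emph{budget} and write $E_\infty$ for its limit. A non-negative sequence $(y_k)$ is \emph{admissible} if it is bounded and
\begin{equation}\label{eq:adm}
\sum_{j\le n}\max_{k\in I_j}y_k=O(E_n).
\end{equation}
\end{definition}

Each block satisfies $\sum_{k\in I_j}h_k\le1+\bar h$, so $(e_j)$ is bounded.

\begin{example}\label{ex:poly}
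Let $\eta_k=k^{-q}$ and $\theta_k=1-k^{-p}$, with $0<q<1$ and $p>0$. Then $j(k)\asymp k^{1-q}$. The block containing $k$ has $\asymp k^q$ elements, $V_{j(k)}\asymp k^{-q}$ and $B_{j(k)}\asymp k^{-p}$. Hence
\[
E_{j(n)}\asymp\sum_{k\le n}k^{-q-\min\{q,2p\}}.
\]
\end{example}

\begin{definition}[Weights; \citealp{he}]
\emph{Weights} are deterministic numbers $\omega_{n,k}\ge0$ with $\omega_{n,k}=0$ for $k>n$ and $\sum_k\omega_{n,k}=1$. We call them \emph{regular} if $\omega_{n,k}\to0$ for every fixed $k$. We write
\[
\bar y_n=\sum_k\omega_{n,k}y_k,\qquad W_{n,j}=\sum_{k\in I_j}\omega_{n,k}.
\]
\end{definition}

\subsection{Assumptions}
A \emph{problem} is an instance of \eqref{eq:problem}, in any finite dimension and with a fixed initial point, that satisfies the following assumptions.
\begin{assumption}
Each $\ell(\cdot;\xi)$ is differentiable, $\E[\nabla\ell(\x;\xi)]=\nabla f(\x)$, and $\|\nabla\ell(\x;\xi)\|\le M$ for a constant $M$.
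\end{assumption}
\begin{assumption}
The infimum $f^*$ of $f$ is finite, and $\nabla f$ is $L$-Lipschitz for a constant $L$.
\end{assumption}

\subsection{Adam Algorithm}
Start from $\m^0=\vv^0=\mathbf 0$. At step $k$, draw an independent sample $\xi^k$, let $\g^k=\nabla\ell(\x^k;\xi^k)$, and set
\begin{equation}\label{eq:adam}
\begin{gathered}
\m^k=\beta_k\m^{k-1}+(1-\beta_k)\g^k,\qquad
\vv^k=\theta_k\vv^{k-1}+(1-\theta_k)(\g^k)^2,\\
\x^{k+1}=\x^k-\eta_k\,\m^k/\sqrt{\vv^k+\epsilon}.
\end{gathered}
\end{equation}
The \emph{gradient sequence} is $y_k=\|\nabla f(\x^k)\|^2$. The choice $\beta_k=0$ gives RMSProp, and $\theta_k=\epsilon=1$ gives SGD with momentum.

\section{Gradient Sequences of Adam}\label{sec:seq}
We fix an arbitrary schedule. We first show that its gradient sequences are admissible, and then prove the converse.

\subsection{The Budget Inequality}
\begin{theorem}\label{th:budget}
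For every problem there is a constant $C$ such that, for every $s\ge0$, with probability at least $1-e^{-s}$,
\[
\sum_{j\le n}\max_{k\in I_j}\|\nabla f(\x^k)\|^2\le C(E_n+s)\qquad\text{for all }n .
\]
In particular, $(y_k)$ is almost surely admissible, and $(\E y_k)$ is admissible.
\end{theorem}
\begin{proof}See Appendix~\ref{app:budget}.\end{proof}

This refines the usual descent argument. \citet{he} bound $\sum\eta_k\E y_k$ by a multiple of $1+\sum\eta_k^2+\sum\eta_k(1-\theta_k)$. Here the left side contains block maxima, and the terms $\eta_k(1-\theta_k)$ are squared after summation over a block. The next theorem shows that no further refinement is possible.

\subsection{The Inverse Theorem}
\begin{theorem}[Inverse theorem]\label{th:inverse}
Let $(a_j)$ be bounded and non-negative, with $\sum_{j\le n}a_j=O(E_n)$. There are a problem on $\R^5$, in which $\xi$ takes two values, and constants $c,C>0$ and $\gamma\in(0,1)$ such that, on every sample path, for all $j$ and all $k\in I_j$,
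\begin{equation}\label{eq:inverse}
c\,a_j\ \le\ \|\nabla f(\x^k)\|^2\ \le\ C\sup_{i\ge1}\gamma^{|i-j|}\,(a_i+e_i+i^{-2}).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:inverse}.\end{proof}

In the construction, one coordinate is a deterministic clock. It slides down a slope shaped to give the prescribed gradients. On its own, this slope could be unbounded below, so three more coordinates restore the lost height in cycles. While they rest near the origin, a circular step is raised around them. The noise lifts them onto the step, the floor inside is raised to the same level, and they return. Both raisings happen away from the iterate, so the clock never feels them. The main difficulty is to make the lift succeed on time for every outcome of the samples. A fifth coordinate records those outcomes.

Several ingredients have precedents. Shaping a function around prescribed iterates follows \citet{cgt}, and the cycle resembles a Brownian ratchet \citep{reimann}. Tangential steps that increase a radius for either sign appear in the games of \citet{kohn}. The effect of skewed gradients on Adam is due to \citet{reddi}.

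Call a property of non-negative sequences \emph{hereditary} if, whenever $(y_k)$ has it, so does every sequence with $0\le y_k'\le Cy_k$ for some $C$. Examples are $\bar y_n\to0$, $\bar y_n=O(r_n)$ and $\min_{k\le K}y_k=O(r_K)$.

\begin{corollary}\label{cor:complete}
For a hereditary property, the following are equivalent.
\begin{enumerate}
\item Every admissible sequence has the property.
\item On every problem, $(y_k)$ has it almost surely.
\item On every problem, $(\E y_k)$ has it.
\end{enumerate}
If these fail, then on some problem on $\R^5$ the property fails on every sample path.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:budget}, the first statement implies the others. If an admissible sequence lacks the property, apply Theorem~\ref{th:inverse} to its block maxima.
\end{proof}

When these statements hold, we say that the schedule \emph{guarantees} the property.

\section{Ergodic Convergence of Adam}\label{sec:erg}
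We now determine what a schedule guarantees for the minimum, which rates are attainable by a suitable schedule, and what happens for arbitrary weights.

\subsection{Minimum Convergence}
\begin{theorem}\label{th:min}
Let $r_K>0$. A schedule guarantees $\min_{k\le K}y_k=O(r_K)$ if and only if
\[
\rho_K^{\min}:=\min_{j\le j(K)}E_j/j=O(r_K).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:min}.\end{proof}

In Example~\ref{ex:poly} with $q=1/2$, the exact rate is $K^{-2p}$ for $p<1/4$ and $\ln K/\sqrt K$ for $p\ge1/4$. The bound of \citet{he} is $K^{-p}$ for $p<1/2$.

\subsection{The Attainable Rates}
\begin{theorem}[Series test]\label{th:test}
For a positive non-increasing sequence $(r_K)$, the following are equivalent.
\begin{enumerate}
\item Some schedule guarantees $\min_{k\le K}y_k=O(r_K)$.
\item Some schedule guarantees $K^{-1}\sum_{k\le K}y_k=o(r_K)$.
\item $\sum_K(Kr_K)^{-2}<\infty$.
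\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

The sufficiency of the series condition needs only the standard descent bound. The new part is its necessity, which covers cyclic step sizes, restarts of the step size and irregular choices of $\beta_k$ and $\theta_k$. For every schedule there is one problem on which, on every sample path,
\[
\limsup_{K\to\infty}\ \sqrt{K/\ln K}\ \min_{k\le K}\|\nabla f(\x^k)\|^2=\infty .
\]
Thus the rate $o(1/\sqrt K)$ approached by \citet{sebbouh} and \citet{he} cannot be reached by any schedule.

\subsection{Arbitrary Weights}
Call a set $A$ of block indices \emph{affordable} if $|A\cap[1,j]|\le E_j$ for all $j$. Define
\[
\rho_n=\max_{A\text{ affordable}}\ \sum_{j\in A}W_{n,j}.
\]
Informally, each unit of budget pays for one block of large gradients, at any time after that unit has been earned.

\begin{theorem}\label{th:weights}
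Fix any schedule and any weights, and let $r_n>0$.
\begin{enumerate}
\item The schedule guarantees $\bar y_n=O(r_n)$ if and only if $\rho_n=O(r_n)$.
\item If $E_\infty<\infty$, it guarantees $\bar y_n\to0$ if and only if the weights are regular.
\item If $E_\infty=\infty$, it guarantees $\bar y_n\to0$ if and only if $\rho_n\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

\section{Non-ergodic Convergence of Adam}\label{sec:non}
The last iterate corresponds to $\omega_{n,n}=1$, for which $\rho_n=1$. By Theorem~\ref{th:weights}, a schedule guarantees $y_k\to0$ exactly when $E_\infty<\infty$, and it never guarantees a rate tending to zero. When $E_\infty=\infty$, it remains to ask whether convergence of an average on a given problem forces $y_k\to0$ on that problem.

\subsection{A Tauberian Theorem}
\begin{theorem}\label{th:tauber}
Suppose that $E_\infty=\infty$, that $e_j\to0$, and that the weights are regular. Consider the condition
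\begin{equation}\tag{T}\label{eq:T}
\liminf_{j\to\infty}\ \sup_n\sum_{|i-j|\le R}W_{n,i}>0\qquad\text{for some }R\ge0 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:T} holds, then on every problem $\E\bar y_n\to0$ implies $\E y_k\to0$. If also $\eta_k\ln k\to0$, then almost surely $\bar y_n\to0$ implies $y_k\to0$.
\item If \eqref{eq:T} fails, there is a problem on $\R^5$ on which $\bar y_n\to0$ and $\limsup_ky_k>0$, both on every sample path and in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:tauber}.\end{proof}

The hypothesis $e_j\to0$ holds whenever $\eta_k\to0$ and $\theta_k\to1$.

\subsection{Tail Averages}
\begin{corollary}\label{cor:tail}
In Example~\ref{ex:poly}, let $\bar y_n$ be the mean of the last $N_n$ values of $y_k$, where $N_n$ is non-decreasing and $N_n\le n/2$ for $n\ge2$. Then
\[
\rho_n\asymp\min\{1,N_n^*/N_n\},\qquad N_n^*:=n^q\sum_{k\le n}k^{-q-\min\{q,2p\}} .
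\]
If $q+\min\{q,2p\}\le1$, then $\bar y_n\to0$ is guaranteed if and only if $N_n/N_n^*\to\infty$. In the same range, $\bar y_n\to0$ implies $y_k\to0$ on every problem if and only if $N_n=O(n^q)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

For windows between these two scales, the average may fail to converge, and it may also converge while the last iterate does not.

\section{Conclusion}\label{sec:conc}
Up to constants and domination, the gradient sequences of Adam are the bounded solutions of \eqref{eq:adm}. This turns questions about its convergence into questions about numerical sequences, and gives exact ergodic rates, a series test for attainable rates and a Tauberian theorem. The results concern deterministic schedules with bounded step sizes, $\epsilon>0$ and $\sup_k\beta_k<1$. In our hard problems $f$ is $L$-smooth, but the sampled losses need not be. We leave open the corresponding description for uniformly smooth sampled losses and for additive noise.

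\appendix
\section{Technical Lemmas}
Throughout the appendices, $\lambda=(1-\beta)/10\le1/10$.

\begin{lemma}[Normalization]\label{lem:norm}
Fix $h_*\in(0,\lambda]$. In proving Theorems~\ref{th:budget} and~\ref{th:inverse} and part 1 of Theorem~\ref{th:tauber}, we may assume that $\x^1=\mathbf0$, $\epsilon=1$ and $h_k\le h_*$ for all $k$. Then each block $I_j=\{k_j,\dots,k_{j+1}-1\}$ is non-empty, and
\begin{equation}\label{eq:blocks}
\tfrac12\le\sum_{k\in I_j}h_k\le\tfrac32,\qquad \sum_{k\in I_j}\eta_k\ge\lambda,\qquad 0<e_j\le3 .
\end{equation}
\end{lemma}
\begin{proof}
Take an integer $\Lambda\ge\bar h/h_*$. Replace $\ell(\x;\xi)$ by $\ell(\x^1+\Lambda\x;\xi)/(\Lambda\sqrt\epsilon)$, replace $\eta_k$ by $\eta_k/\Lambda$, and replace $\epsilon$ by $1$. This change is invertible and preserves the assumptions. The new iterates are $(\x^k-\x^1)/\Lambda$, and the new gradient sequence is $y_k/\epsilon$.

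Each new block is a union of $\Lambda$ consecutive old blocks. Its budget increment lies between $\Lambda^{-2}$ and $\Lambda^{-1}$ times the sum of the old increments. Since $(e_j)$ is bounded and $E_j\ge1$, the two budgets are comparable at corresponding indices. The statements therefore transfer. For Theorem~\ref{th:inverse}, use the maximum of $a_j$ over each group, and afterwards replace $\gamma$ by $\gamma^{1/\Lambda}$. Condition \eqref{eq:T} and the condition $e_j\to0$ are unaffected by grouping.

In the normalized setting, $\sum_{k\in I_j}h_k$ differs from $1$ by at most $h_*$. This gives the first and third claims in \eqref{eq:blocks}. Summing $\eta_k\ge h_k-\beta h_{k+1}$ over $I_j$ gives $\sum_{k\in I_j}\eta_k\ge(1-\beta)/2-h_*\ge\lambda$.
\end{proof}

We assume this normalization in the rest of Appendix A and in Appendix B, and write $\bar I_j=I_j\cup\{k_{j+1}\}$. Since $\beta_kh_k\le h_k$ and $\beta_{k+1}h_{k+1}\le h_k$,
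\begin{equation}\label{eq:hsmall}
\beta_kh_k\le\sqrt{V_j}\qquad(k\in\bar I_j).
\end{equation}

Let $H_k(v)=\sum_{l\ge k}\eta_l\beta_{k+1:l}(1+\theta_{k+1:l}v)^{-1/2}$ for $v\ge0$, and put
\[
\tilde\x^k=\x^k-\beta_k\m^{k-1}H_k(\theta_k\vv^{k-1}).
\]
This is the point where Adam would come to rest if all gradients from step $k$ on were zero. It is a variant of the usual auxiliary sequence for momentum methods \citep[e.g.,][]{chen}.

\begin{lemma}\label{lem:look}
If all coordinates of $\g^1,\dots,\g^k$ are at most $M$ in absolute value, then $\|\x^k-\tilde\x^k\|\le\beta_kh_k\|\m^{k-1}\|$ and
\begin{equation}\label{eq:look}
\tilde\x^{k+1}-\tilde\x^k=-D_k\g^k+b_k\Gamma_k\,\m^k(\g^k)^2 .
\end{equation}
The vector $D_k$ depends only on $\g^1,\dots,\g^{k-1}$ and has entries in $[(1-\beta)(1+M^2)^{-1/2}h_k,\,h_k]$. The vector $\Gamma_k$ has entries in $[\frac12(1+M^2)^{-3/2},\frac12]$. The increment \eqref{eq:look} is continuous in $\g^k$.
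\end{lemma}
\begin{proof}
The first claim follows from $H_k\le h_k$. The identity $H_k(v)=\eta_k(1+v)^{-1/2}+\beta_{k+1}H_{k+1}(\theta_{k+1}v)$ gives $\tilde\x^{k+1}=\x^k-\m^kH_k(\vv^k)$, which is continuous in $\g^k$. Hence
\[
\tilde\x^{k+1}-\tilde\x^k=-(1-\beta_k)H_k(\theta_k\vv^{k-1})\g^k+\m^k\big[H_k(\theta_k\vv^{k-1})-H_k(\vv^k)\big].
\]
Set $D_k=(1-\beta_k)H_k(\theta_k\vv^{k-1})$. The two arguments in the bracket lie in $[0,M^2]$ and differ by $(1-\theta_k)(\g^k)^2$. Apply the mean value theorem with
\[
-H_k'(v)=\tfrac12\sum_{l\ge k}\eta_l\beta_{k+1:l}\theta_{k+1:l}(1+\theta_{k+1:l}v)^{-3/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\mu_k=2\beta_kh_k\|\m^{k-1}\|$. Suppose that $k\in\bar I_j$ and $\|\g^i\|\le\bar g$ for $k_j\le i<k$. Then $\mu_k\le\mu_{k_j}+2h_*\bar g$. If $k=k_{j+1}$, then also $\mu_k\le h_*(\mu_{k_j}/\lambda+2\bar g)$.
\end{lemma}
\begin{proof}
We have $\|\m^{k-1}\|\le\beta_{k_j:k-1}\|\m^{k_j-1}\|+\bar g$, so
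\[
\mu_k\le\frac{\beta_{k_j+1:k}\,h_k}{h_{k_j}}\,\mu_{k_j}+2h_*\bar g .
\]
The fraction is at most one by the recursion for $h_k$. For $k=k_{j+1}$ it is at most $h_*/\lambda$, because $h_{k_j}\ge\sum_{i\in I_j}\eta_i\beta_{k_j+1:i}\ge\lambda\beta_{k_j+1:k}$.
\end{proof}

The recursions \eqref{eq:adam} act separately on each coordinate. Lemmas~\ref{lem:look} and~\ref{lem:mom} therefore apply to any group of coordinates, driven by any input vectors $\g^k$.

\section{Proofs for Section~\ref{sec:seq}}
\subsection{Lemma for Theorem~\ref{th:budget}}
We compare the iterates with a noiseless recursion on each block, as in the ODE method \citep{benaim}. Let $G_j=\max_{k\in\bar I_j}\|\nabla f(\x^k)\|$, and define
\[
X_j=\max_{k\in I_j}\Big\|\sum_{i=k_j}^kD_i\big(\g^i-\nabla f(\x^i)\big)\Big\|,\qquad Z_j=X_j+M^3B_j+M\sqrt{V_j}.
\]
The sum is a martingale whose increments have norm at most $2Mh_i$. By \eqref{eq:blocks} and Doob's inequality,
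\begin{equation}\label{eq:Z}
Z_j^2\le C_1,\qquad \E[Z_j^2\mid\xi^1,\dots,\xi^{k_j-1}]\le Ce_j .
\end{equation}

\begin{lemma}\label{lem:block}
For every $j$ and every $k\in\bar I_j$,
\begin{gather}
G_j\le C\big(\|\nabla f(\x^k)\|+Z_j\big),\label{eq:harnack}\\
f(\tilde\x^{k_{j+1}})\le f(\tilde\x^{k_j})-cG_j^2+CZ_j^2.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
For $k\in\bar I_j$, let $\uu^k=\tilde\x^{k_j}-\sum_{i=k_j}^{k-1}D_i\nabla f(\x^i)$. By Lemma~\ref{lem:look} and \eqref{eq:hsmall}, both $\x^k$ and $\tilde\x^k$ lie within $Z_j$ of $\uu^k$. So $\phi_k=\|\nabla f(\uu^k)\|+LZ_j$ satisfies
\[
\|\nabla f(\x^k)\|\le\phi_k\le\|\nabla f(\x^k)\|+2LZ_j .
\]
For $k\in I_j$ we have $|\phi_{k+1}-\phi_k|\le Lh_k\|\nabla f(\x^k)\|$. This is at most $LMh_k\le LZ_j\le\phi_{k+1}$, so $\phi_k\le2\phi_{k+1}$. Consequently $|\phi_{k+1}-\phi_k|\le2Lh_k\min\{\phi_k,\phi_{k+1}\}$. All the $\phi_k$ on $\bar I_j$ thus agree up to the factor $e^{3L}$, which proves \eqref{eq:harnack}.

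By smoothness, for $k\in I_j$,
\begin{align*}
f(\uu^{k+1})&\le f(\uu^k)-ch_k\|\nabla f(\x^k)\|^2+Lh_kZ_jG_j+\tfrac L2M^2h_k^2,\\
f(\tilde\x^{k_{j+1}})&\le f(\uu^{k_{j+1}})+G_jZ_j+\tfrac{3L}2Z_j^2 .
\end{align*}
By \eqref{eq:harnack}, $\|\nabla f(\x^k)\|^2\ge cG_j^2-Z_j^2$. Sum over the block and apply Young's inequality to $G_jZ_j$ to obtain \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:budget}}\label{app:budget}
Since $\tilde\x^1=\x^1$, summing \eqref{eq:descent} gives
\[
c\sum_{j\le n}G_j^2\le f(\x^1)-f^*+C\sum_{j\le n}Z_j^2 .
\]
By \eqref{eq:Z} and the inequality $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{j\le n}(Z_j^2/C_1-C_2e_j)\big)$ is a supermartingale for a suitable $C_2$. By Ville's inequality, it stays below $e^s$ for all $n$ with probability at least $1-e^{-s}$. This proves the bound. Letting $s\to\infty$ and integrating over $s$ give the two admissibility claims, since $y_k\le M^2$. \qed

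\subsection{Lemmas for Theorem~\ref{th:inverse}}
Put $\delta=\lambda^4/80$ and $\sigma=\delta^2/4$. We choose $\kappa>0$ sufficiently small in terms of $\lambda$, and then $h_*$ sufficiently small in terms of $\lambda$ and $\kappa$. In this subsection, the constants implied by $O(\cdot)$ depend only on $\lambda$. Let
\[
\gamma=e^{-\lambda\kappa},\qquad s_j=\sqrt{e_j}\le2 .
\]
The sample $\xi$ equals $1$ with probability $\lambda/(1+\lambda)$ and equals $-\lambda$ otherwise, so $\E\xi=0$.

We first select the blocks in which height is regained.

\begin{lemma}\label{lem:select}
There is a set $\J\subset\{2,3,\dots\}$ whose consecutive elements $i<j$ satisfy $j\ge i+4$ and $2\gamma^{j-i-4}s_i\le\kappa s_j$, and such that
\begin{equation}\label{eq:select}
\sum_{j\in\J,\ j\le n-3}e_j\ge cE_n-C\qquad\text{for all }n .
\end{equation}
\end{lemma}
\begin{proof}
Call $j$ a peak if $e_j\ge\gamma^{|i-j|}e_i$ for all $i$. Fix $N\ge4$ with $2\gamma^{N/2-4}\le\kappa$. Let $\J'$ be a maximal set of peaks at mutual distance at least $N$, and let $\J=\J'\setminus\{1\}$. For $i<j$ in $\J$ we have $s_i\le\gamma^{-(j-i)/2}s_j$, which gives the first claim.

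Given any $i$, choose $l$ maximizing $\gamma^{|i-l|}e_l$. It exists because $(e_l)$ is positive and bounded. By the triangle inequality $l$ is a peak, and $e_i\le\gamma^{|i-l|}e_l$. Some $j\in\J'$ has $|j-l|<N$, and then $e_l\le\gamma^{-N}e_j$. Therefore
\[
e_i\le\gamma^{-2N}\sum_{j\in\J'}\gamma^{|i-j|}e_j .
\]
Sum over $i\le n$. Since $e_j\le3$, the terms with $j=1$ or $j>n-3$ contribute a bounded amount. This proves \eqref{eq:select}.
\end{proof}

Next we construct the three coordinates $\z$ that regain height. The objective will depend on them only through
\[
\w=P\z=(z_1,\ z_2+\delta z_3)\in\R^2 .
\]
Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Let $\Phi\ge0$ be the radial function with $\Phi(\mathbf0)=0$ and $\nabla\Phi(\w)=\kappa\w/\max\{1,\|\w\|/10\}$. For $j\in\J$, define a circular step and its height by
\[
\chi_j(\w)=S\Big(\frac{\|\w\|}{\sigma s_j}-1\Big),\qquad A_j=\tfrac12\kappa\sigma e_j .
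\]
Then $A_j\|\nabla\chi_j\|\le\kappa s_j$. Run \eqref{eq:adam} on $\R^3$ from $\z^1=\mathbf0$ with the inputs
\begin{equation}\label{eq:engine}
\g^k=P^\top\pi^k+\xi^k\n^k,\qquad
\pi^k=\nabla\Phi(\w^k)+\sum_{j\in\J}\mathbf 1\{k\in I_j\cup I_{j+1}\}\,A_j\nabla\chi_j(\w^k).
\end{equation}

\begin{lemma}\label{lem:engine}
There are vectors $\n^k$ of norm at most $0.6$, depending only on $\xi^1,\dots,\xi^{k-1}$, such that on every sample path and for every $j\in\J$,
\begin{equation}\label{eq:inout}
\|\w^k\|<\sigma s_j\quad(k\in I_{j-1}),\qquad \|\w^k\|>2\sigma s_j\quad(k\in I_{j+2}).
\end{equation}
Moreover, $\|\pi^k\|\le C\sup_i\gamma^{|i-j(k)|}s_i$ for all $k$.
\end{lemma}
\begin{proof}
We take $\n^k=\mathbf0$ unless $j(k)\in\J$. The third coordinate of $\n^k$ will always be $0$ or $1/2$. Since $\|\pi^k\|\le12\kappa$ and $\|P\|\le2$, we have $\|\g^k\|\le1$ and $\|\m^k\|\le1$. So Lemma~\ref{lem:look} applies with $M=1$. The entries of $D_k$ lie in $[5\lambda h_k,h_k]$, and those of $\Gamma_k$ lie in $[1/6,1/2]$. Put $\tilde\w^k=P\tilde\z^k$. With $\mu_k$ as in Lemma~\ref{lem:mom}, we have $\|\w^k-\tilde\w^k\|\le\mu_k$. Define
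\[
R_j=\|\tilde\w^{k_j}\|+\mu_{k_j}.
\]

\emph{Step 1: steps without noise.}
If $\n^k=\mathbf0$, every coordinate of $\g^k$ is at most $12\kappa$ in absolute value. The increment \eqref{eq:look} is then $-D_k'\g^k$, where $D_k'=D_k-b_k\Gamma_k\m^k\g^k$ has entries in $[4\lambda h_k,1.1h_k]$. Hence
\begin{equation}\label{eq:quiet}
\tilde\w^{k+1}=\tilde\w^k-Q_k\pi^k,\qquad Q_k=\operatorname{diag}\big(D'_{k,1},\ D'_{k,2}+\delta^2D'_{k,3}\big),
\end{equation}
and the diagonal entries of $Q_k$ lie in $[4\lambda h_k,2h_k]$.

\emph{Step 2: return to the origin.}
Suppose that none of $j$, $j-1$, $j-2$ belongs to $\J$, and that $R_j\le4$. We claim that
\begin{equation}\label{eq:cool}
\|\w^k\|\le2R_j\quad(k\in I_j),\qquad R_{j+1}\le\gamma R_j .
\end{equation}
We argue by induction on $k$. While the first bound holds, $\pi^k=\kappa\w^k$ and $\|\g^k\|\le4\kappa R_j$. Lemma~\ref{lem:mom} then gives $\mu_k\le\mu_{k_j}+h_*R_j$, and \eqref{eq:quiet} gives
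\[
\|\tilde\w^{k+1}\|\le(1-4\lambda\kappa h_k)\|\tilde\w^k\|+2\kappa h_k\mu_k .
\]
Thus $\|\w^{k+1}\|\le\|\tilde\w^{k_j}\|+(1+3\kappa)(\mu_{k_j}+h_*R_j)\le2R_j$, which closes the induction. At the end of the block, the second part of Lemma~\ref{lem:mom} yields
\[
R_{j+1}\le e^{-2\lambda\kappa}\|\tilde\w^{k_j}\|+3\kappa\mu_{k_j}+O(h_*)R_j\le\gamma R_j .
\]

\emph{Step 3: the lift.}
Let $j\in\J$, write $s=s_j$, and suppose that $R_j\le\kappa s$. In Steps 3 and 4 we show by induction on $k$ that $\|\w^k\|\le4s$ on $I_j\cup I_{j+1}\cup I_{j+2}$. While this holds, $\|\pi^k\|\le5\kappa s$. We choose $\n^k$ on $I_j$ so that
\begin{equation}\label{eq:lift}
\|\tilde\w^k\|\le0.6s+O(\kappa s)\quad(k\in\bar I_j),\qquad \|\tilde\w^{k_{j+1}}\|\ge\delta^2s-O(\kappa s).
\end{equation}

\emph{Case (a): $B_j\le\lambda^2s/2$.} Here $0.9s\le\sqrt{V_j}\le s$. Choose $\n^k=(n_1,n_2,0)$ of norm $1/2$ so that $P(D_k\n^k)$ is orthogonal to $\tilde\w^k$. For either value of $\xi^k$,
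\[
l_k:=\|\xi^kP(D_k\n^k)\|\in\big[\tfrac52\lambda^2h_k,\ \tfrac12h_k\big].
\]
By \eqref{eq:look}, the rest of the increment of $\tilde\w^k$ has norm at most $2h_k\|\pi^k\|+b_k$. So $\|\tilde\w^{k+1}\|$ differs from $(\|\tilde\w^k\|^2+l_k^2)^{1/2}$ by at most this amount. The map $r\mapsto(r^2+l_k^2)^{1/2}$ is $1$-Lipschitz, so these errors add:
\[
\bigg|\,\|\tilde\w^k\|-\Big(\sum_{i=k_j}^{k-1}l_i^2\Big)^{1/2}\bigg|\le R_j+15\kappa s+B_j\le\tfrac12\lambda^2s+16\kappa s .
\]
The square root is at most $s/2$, and at $k=k_{j+1}$ it is at least $2\lambda^2s$. This proves \eqref{eq:lift}.

\emph{Case (b): $B_j>\lambda^2s/2$.} Take $\n^k=(0,\nu,1/2)$ with $|\nu|\le\nu_0:=\delta/\lambda$. The third coordinate produces a drift, and $\nu$ is chosen to cancel its fluctuation. We may assume that $12\kappa\le\nu_0$, so $|g_2^k|\le2\nu_0$ and $|\delta\pi_2^k|\le\lambda/2$.

Let $\Delta(\xi,\nu)$ be the increment of $\tilde w_2=\tilde z_2+\delta\tilde z_3$ at step $k$. By \eqref{eq:look}, the increment of $\tilde z_3$ is at most $h_k$ in absolute value. The nonlinear part of the increment of $\tilde z_2$ is at most $2\nu_0^2b_k$ in absolute value. Hence
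\[
\big|\Delta(1,\nu)-\Delta(-\lambda,\nu)+(1+\lambda)D_{k,2}\,\nu\big|\le(4\nu_0^2+2\delta)h_k\le3\delta h_k .
\]
Since $D_{k,2}\nu_0\ge5\delta h_k$, the continuous function $\Delta(1,\nu)-\Delta(-\lambda,\nu)$ changes sign on $[-\nu_0,\nu_0]$. Choose $\nu$ to be a zero. The increment is then the same for both samples, so it equals its conditional mean:
\[
\Delta=-(D_{k,2}+\delta^2D_{k,3})\pi_2^k+b_k\Theta_k,\qquad
\Theta_k=\E_{\xi^k}\big[\Gamma_{k,2}m_2^k(g_2^k)^2+\delta\,\Gamma_{k,3}m_3^k(g_3^k)^2\big].
\]

We bound $\Theta_k$ from below. At every step of the process $g_3\ge-\lambda$, so $m_3\ge-\lambda$ at all times. If $\xi^k=1$, then $g_3^k\ge0.45$ and $m_3^k\ge-\lambda+0.45(1-\beta)=3.5\lambda$. If $\xi^k=-\lambda$, then $|g_3^k|\le\lambda$. Therefore
\[
\E_{\xi^k}\big[\Gamma_{k,3}m_3^k(g_3^k)^2\big]\ge\frac{\lambda}{1.1}\cdot\frac{3.5\lambda\,(0.45)^2}{6}-\frac{\lambda^3}2\ge\frac{\lambda^2}{20}.
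\]
Since $2\nu_0^2=\delta\lambda^2/40$, we obtain $\delta\lambda^2/40\le\Theta_k\le1/2$. The partial sums of $b_k\Theta_k$ over $I_j$ are thus at most $B_j/2\le s/2$, and the full sum is at least $\delta\lambda^4s/80=\delta^2s$. The terms involving $\pi^k$, including the increments of $\tilde w_1$, add up to $O(\kappa s)$. This proves \eqref{eq:lift}.

\emph{Step 4: staying on the step.}
There is no noise on $I_{j+1}\cup I_{j+2}$. By \eqref{eq:quiet}, $\tilde\w^k$ moves by at most $30\kappa s$ there. By \eqref{eq:hsmall}, $\mu_k\le2s$ on $\bar I_j$. Lemma~\ref{lem:mom} then gives $\mu_k\le2s+O(h_*s)$ on $\bar I_{j+1}$ and $\mu_k=O(h_*s)$ on $\bar I_{j+2}$. Together with \eqref{eq:lift}, these bounds close the induction $\|\w^k\|\le4s$. They also give
\[
\|\w^k\|\ge4\sigma s-O(\kappa s+h_*s)>2\sigma s\quad(k\in I_{j+2}),\qquad R_{j+3}\le2s\le4 .
\]

\emph{Step 5: induction over $\J$.}
Before the first block of $\J$, the process stays at the origin with zero momentum. If $i<j$ are consecutive in $\J$, then Step 4, \eqref{eq:cool} and Lemma~\ref{lem:select} give $R_{j-1}\le2\gamma^{j-i-4}s_i\le\kappa s_j$. By \eqref{eq:cool}, $\|\w^k\|\le2\kappa s_j<\sigma s_j$ on $I_{j-1}$, and $R_j\le\kappa s_j$, as Step 3 requires. This proves \eqref{eq:inout}.

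Finally, for $j\in\J$ we have $\|\pi^k\|\le5\kappa s_j$ on $I_j\cup I_{j+1}\cup I_{j+2}$. On each later block $I_i$ before the next element of $\J$, we have $\|\pi^k\|\le2\kappa R_i\le4\kappa\gamma^{i-j-3}s_j$. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:inverse}}\label{app:inverse}
We write points of $\R^5$ as $\x=(t,\z,x_5)$. The coordinates $\z^k$ are those of Lemma~\ref{lem:engine}.

\emph{Step 1: the clock.}
Let $u_j=\sup_i2^{-|i-j|}(a_i+e_i+i^{-2})^{1/2}$. This sequence is bounded, and $u_{j+1}/u_j\in[1/2,2]$. Bounding $u_j^2$ by $\sum_i4^{-|i-j|}(a_i+e_i+i^{-2})$ gives
\begin{equation}\label{eq:usum}
\sum_{j\le n}u_j^2\le CE_n .
\end{equation}
Let $\zeta>0$ be a small constant with $2\zeta\sup_ju_j\le1$. For $k\in\bar I_j$, define
\[
F_k=\zeta\bigg(u_j+(u_{j+1}-u_j)\frac{\sum_{i=k_j}^{k-1}\eta_i}{\sum_{i\in I_j}\eta_i}\bigg)\in\big[\tfrac12\zeta u_j,\ 2\zeta u_j\big].
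\]
The definitions agree at the common endpoints of the blocks. Run \eqref{eq:adam} on $\R$ from $t_1=0$ with inputs $-F_k$, and call the iterates $t_k$ and the momenta $m^k$. Since $-m^k\ge(1-\beta)F_k$ and $F_k\le1$, for $k\in I_j$ we have
\[
t_{k+1}-t_k\ge\lambda\zeta u_j\eta_k,\qquad |F_{k+1}-F_k|\le\zeta u_j\eta_k/\lambda .
\]
Put $T_j=t_{k_j}$. Then $T_{j+1}-T_j\ge\lambda^2\zeta u_j$, and $t_k\to\infty$ because $u_j\ge1/j$.

Define $U$ by $U(0)=0$ and $U'(t_k)=-F_k$, with $U'$ affine between consecutive points $t_k$ and constant on $(-\infty,0]$. Then $U$ is decreasing, and $U'$ is bounded and $\lambda^{-2}$-Lipschitz. By Jensen's inequality, $(m^k)^2\le\sum_{i\le k}\beta_{i+1:k}F_i^2$. Hence $\sum_{k\le K}\eta_k(m^k)^2\le\sum_{i\le K}h_iF_i^2$. The Cauchy--Schwarz inequality and \eqref{eq:blocks} now give
\begin{equation}\label{eq:drop}
-U(T_{n+1})\le\sum_{k<k_{n+1}}2\zeta u_{j(k)}\,\eta_k|m^k|\le6\zeta^2\sum_{j\le n}u_j^2 .
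\end{equation}

\emph{Step 2: the objective.}
Let $S_j(t)=S\big((t-T_j)/(T_{j+1}-T_j)\big)$. With $\w=P\z$, define
\[
f(\x)=U(t)+\Phi(\w)+\sum_{j\in\J}A_j\Big[S_{j-1}(t)\chi_j(\w)+S_{j+2}(t)\big(1-\chi_j(\w)\big)\Big].
\]
The $j$-th summand is non-negative. It equals $0$ for $t\le T_{j-1}$ and equals $A_j$ for $t\ge T_{j+3}$. The intervals $(T_{j-1},T_{j+3})$ with $j\in\J$ are disjoint.

Since $u_{j-1}$ and $u_{j+2}$ are at least $s_j/4$, the functions $S_{j-1}$, $S_{j+2}$ and $\chi_j$ have first derivatives bounded by $C/s_j$ and second derivatives bounded by $C/s_j^2$. Here $C$ depends on $\zeta$ but not on $j$. As $A_j\le s_j^2\le4$, the gradient of $f$ is bounded and Lipschitz.

For $t\le0$ we have $f\ge0$. For $t\in[T_n,T_{n+1}]$, inequalities \eqref{eq:select}, \eqref{eq:usum} and \eqref{eq:drop} give
\[
f(\x)\ge U(T_{n+1})+\sum_{j\in\J,\ j\le n-3}A_j\ge(c-C\zeta^2)E_n-C ,
\]
with constants that do not depend on $\zeta$. Fix $\zeta$ so small that $c-C\zeta^2\ge0$. Then $f$ is bounded below.

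\emph{Step 3: the gradient along the process.}
Consider the $j$-th summand at $(t_k,\z^k)$. If $k\in I_{j-1}$, then by \eqref{eq:inout} it vanishes near this point. If $k\in I_{j+2}$, then by \eqref{eq:inout} it equals $A_j$ near this point. If $k\in I_j\cup I_{j+1}$, then $S_{j-1}(t_k)=1$ and $S_{j+2}(t_k)=0$, both with zero derivative. Its gradient is then $A_jP^\top\nabla\chi_j(\w^k)$ in $\z$ and zero in $t$. For all other $k$ its gradient is zero. Therefore, for any value of $x_5$,
\begin{equation}\label{eq:grad}
\nabla f(t_k,\z^k,x_5)=(-F_k,\ P^\top\pi^k,\ 0).
\end{equation}
The bounds on $F_k$ and $\pi^k$, together with $\gamma\ge1/2$, give \eqref{eq:inverse} at these points.

\emph{Step 4: the sampled losses.}
It remains to make the noise a function of the position. Drive the fifth coordinate by inputs $\xi^kn_5^k$, where $n_5^k\in(0,1]$ depends on the history $(\xi^1,\dots,\xi^{k-1})$. For a fixed history, $x_5^{k+1}$ is a smooth function of the input whose derivative at zero is non-zero. Thus all but finitely many small $n_5^k>0$ produce two distinct values of $x_5^{k+1}$ outside any given finite set. Treating the histories one at a time, we can make all $2^k$ values of $x_5^{k+1}$ distinct.

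The point $\x^k=(t_k,\z^k,x_5^k)$ now determines $k$ and the history. So to each reachable point $\mathbf p$ we can attach its noise vector $\mathbf N_{\mathbf p}=(0,\n^k,n_5^k)$. There are finitely many reachable points for each $k$, and $t_k\to\infty$, so they form a locally finite set. Surround them by disjoint balls of radii $r_{\mathbf p}\le1$. Take a smooth function $\varphi$ that is supported in the open unit ball and equals one near the origin, and set
\[
\psi(\x)=\sum_{\mathbf p}\langle\mathbf N_{\mathbf p},\x-\mathbf p\rangle\,\varphi\Big(\frac{\x-\mathbf p}{r_{\mathbf p}}\Big),\qquad \ell(\x;\xi)=f(\x)+\xi\psi(\x).
\]
Then $\psi$ is smooth, its gradient is bounded, and $\nabla\psi(\mathbf p)=\mathbf N_{\mathbf p}$. Since $\E\xi=0$, this defines a problem with objective $f$. By \eqref{eq:engine}, \eqref{eq:grad} and induction on $k$, Adam on this problem generates exactly the points $\x^k$ constructed above. \qed

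\section{Proofs for Section~\ref{sec:erg}}
By Corollary~\ref{cor:complete}, it suffices to argue about admissible sequences. No normalization is used in this appendix. If $(a_j)$ is non-negative and bounded with $\sum_{j\le n}a_j=O(E_n)$, then $y_k=a_{j(k)}$ is admissible.

\subsection{Proof of Theorem~\ref{th:min}}\label{app:min}
Let $(y_k)$ be admissible and let $j\le j(K)$. At least $j/(1+\bar h)$ of the first $j$ blocks are non-empty, and each of these contains an index at most $K$. By \eqref{eq:adm}, $\min_{k\le K}y_k\le CE_j/j$. This proves sufficiency.

If $\rho_K^{\min}\ne O(r_K)$, choose increasing $K_l$ with $\rho_{K_l}^{\min}\ge4^lr_{K_l}$, and put
\[
a_j=\sum_{l\ge1}2^{-l}\rho_{K_l}^{\min}\,\mathbf1\{j\le j(K_l)\}.
\]
By definition, $\rho_{K_l}^{\min}\min\{n,j(K_l)\}\le E_n$ for all $n$. So $a_j\le E_1$ and $\sum_{j\le n}a_j\le E_n$. The admissible sequence $y_k=a_{j(k)}$ satisfies $\min_{k\le K_l}y_k\ge2^lr_{K_l}$. \qed

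\subsection{Proof of Theorem~\ref{th:test}}\label{app:test}
We use Hardy's inequality and its dual: for non-negative $c_k$,
\[
\sum_K\Big(\frac1K\sum_{k\le K}c_k\Big)^2\le4\sum_kc_k^2,\qquad \sum_k\Big(\sum_{K\ge k}\frac{c_K}K\Big)^2\le4\sum_Kc_K^2 .
\]
Statement 2 clearly implies statement 1.

\emph{1 implies 3.} By Theorem~\ref{th:min}, it suffices to show that $\sum_K(K\rho_K^{\min})^{-2}<\infty$ for every schedule. Put $Y_n=1+\sum_{k\le n}h_k^2$ and $c_k=h_k/Y_k$. Then $c_k^2\le1/Y_{k-1}-1/Y_k$, so $\sum_kc_k^2\le1$.

Given $j\le j(K)$, let $n$ be the largest index with $n\le K$ and $j(n)\le j$. Then $\sum_{k\le n}h_k\ge j-1$ and $Y_n\le E_j$. Hence
\[
\frac j{E_j}\le\frac{1+\sum_{k\le n}h_k}{Y_n}\le1+\sum_{k\le K}c_k .
\]
The right side therefore bounds $1/\rho_K^{\min}$, and Hardy's inequality gives the claim.

\emph{3 implies 2.} Let $\eta_k=\sum_{K\ge k}K^{-2}r_K^{-1}$ and $\theta_k=1-1/k$, with any $\beta_k\le\beta$ and any $\epsilon>0$. The sequence $(\eta_k)$ is decreasing, and it is square summable by the dual inequality. Since $r_K$ is non-increasing, $\eta_k\ge1/(kr_k)$, so $\sum_k\eta_k=\infty$. Also $h_k\le\eta_k/(1-\beta)$ and $\sum_kb_k\le\sum_kh_k/k<\infty$, so $E_\infty<\infty$.

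Every admissible sequence thus has $\sum_k\eta_ky_k<\infty$. Kronecker's lemma gives $\eta_K\sum_{k\le K}y_k\to0$, and hence $K^{-1}\sum_{k\le K}y_k=o(r_K)$. \qed

\subsection{Proof of Theorem~\ref{th:weights}}\label{app:weights}
\emph{Part 1.} Let $(y_k)$ be admissible, with block maxima $a_j$. After scaling, $a_j\le1$ and $\sum_{i\le j}a_i\le E_j/2$ for all $j$. Draw $u$ uniformly from $[0,1)$ and set
\[
A=\Big\{j:\ \big\lfloor u+\textstyle\sum_{i\le j}a_i\big\rfloor>\big\lfloor u+\sum_{i<j}a_i\big\rfloor\Big\}.
\]
Then $j\in A$ with probability $a_j$. Also $|A\cap[1,j]|\le\lceil E_j/2\rceil\le E_j$, because $E_j\ge1$. So $A$ is always affordable, and
\[
\bar y_n\le\sum_jW_{n,j}a_j=\E\sum_{j\in A}W_{n,j}\le\rho_n .
\]
Conversely, suppose that $\rho_{n_l}\ge4^lr_{n_l}$ for increasing $n_l$, and let $A_l$ attain $\rho_{n_l}$. The sequence $a=\sum_l2^{-l}\mathbf1_{A_l}$ gives an admissible $(y_k)$ with $\bar y_{n_l}\ge2^lr_{n_l}$.

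\emph{Part 2.} Regularity is necessary for every schedule, because a sequence with one non-zero term is admissible. If $E_\infty<\infty$, admissible sequences tend to zero, and so do their averages under regular weights.

\emph{Part 3.} Sufficiency follows from part 1. For necessity, we may assume that the weights are regular and that $\rho_n\ge2c>0$ infinitely often. Choose $J_l$, $n_l$ and $A_l$ recursively.

Since $E_\infty=\infty$, we can take $J_l>J_{l-1}$ with $E_{J_l}\ge\sum_{i<l}|A_i|$. By regularity, we can then take $n_l>n_{l-1}$ with $\rho_{n_l}\ge2c$ and $\sum_{j\le J_l}W_{n_l,j}\le c$. Let $A_l$ be a finite affordable set attaining $\rho_{n_l}$.

Put $A=\bigcup_l(A_l\setminus[1,J_l])$. For $J_l<j\le J_{l+1}$,
\[
|A\cap[1,j]|\le\sum_{i<l}|A_i|+E_j\le2E_j .
\]
So $y_k=\mathbf1_A(j(k))$ is admissible, and $\bar y_{n_l}\ge c$ for every $l$. \qed

\section{Proofs for Section~\ref{sec:non}}
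\subsection{Proof of Theorem~\ref{th:tauber}}\label{app:tauber}
\emph{Part 1.} Normalize as in Lemma~\ref{lem:norm}. By \eqref{eq:T}, for every large $j$ some row $n(j)$ puts weight at least $c$ on the blocks within distance $R$ of $j$. Since $\omega_{n,k}=0$ for $k>n$, we have $n(j)\to\infty$.

Consecutive sets $\bar I_i$ share an index. Applying \eqref{eq:harnack} repeatedly therefore gives $G_j^2\le C(y_l+\sum_{|i-j|\le R}Z_i^2)$ whenever $|j(l)-j|\le R$. Averaging over such $l$ with the weights $\omega_{n(j),l}$ yields
\[
\max_{k\in I_j}y_k\le C\Big(\bar y_{n(j)}+\sum_{|i-j|\le R}Z_i^2\Big).
\]
By \eqref{eq:Z}, $\E Z_i^2\to0$. This proves the claim in expectation.

If $\eta_k\ln k\to0$, then $h_k\ln k\to0$. Since $k_j\ge j$, it follows that $V_j\ln j\to0$. The maximal Azuma--Hoeffding inequality, applied to each coordinate, gives $\Pr(X_j>r)\le2d\exp(-cr^2/V_j)$. This is summable for every $r>0$. Hence $Z_j\to0$ almost surely, which proves the pathwise claim.

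\emph{Part 2.} Since $e_j\to0$, we have $h_k\to0$, so all late blocks are non-empty. As \eqref{eq:T} fails and $E_\infty=\infty$, we can choose non-empty blocks $j_1<j_2<\cdots$ with
\[
E_{j_l}\ge l,\qquad \sup_n\sum_{|i-j_l|\le l}W_{n,i}\le2^{-l}.
\]
Apply Theorem~\ref{th:inverse} to the indicator of the affordable set $\{j_1,j_2,\dots\}$. On every sample path, $y_k\ge c$ on each $I_{j_l}$, and
\[
\bar y_n\le C\sum_l\Big(\sum_iW_{n,i}\gamma^{|i-j_l|}\Big)+C\sum_iW_{n,i}\,\sup_j\gamma^{|i-j|}(e_j+j^{-2}).
\]
The supremum tends to zero as $i\to\infty$, so the last sum tends to zero by regularity. The $l$-th bracket is at most $2^{-l}+\gamma^l$, and it tends to zero as $n\to\infty$, again by regularity. By dominated convergence, the deterministic right side tends to zero. \qed

\subsection{Proof of Corollary~\ref{cor:tail}}\label{app:tail}
By Example~\ref{ex:poly}, $N_n^*\asymp n^qE_{j(n)}$. Each block meeting the window has $O(n^q)$ elements, so $\rho_n\le\min\{1,CN_n^*/N_n\}$. The window meets $O(1+N_n/n^q)$ blocks. Any set of at most $\lfloor E_{j(\lceil n/2\rceil)}\rfloor$ of them is affordable, and this number is comparable to $E_{j(n)}$. Taking the heaviest blocks gives the matching lower bound.

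If $q+\min\{q,2p\}\le1$, then $E_\infty=\infty$, and Theorem~\ref{th:weights} gives the convergence criterion. The hypotheses of Theorem~\ref{th:tauber} also hold. If $N_n=O(n^q)$, each window lies within a bounded number of blocks of $j(n)$, so \eqref{eq:T} holds.

Otherwise, choose $n_l$ with $N_{n_l}/n_l^q\to\infty$, and fix an integer $R$. Only rows $n>n_l$ give weight to the blocks within distance $R$ of $j(n_l)+R+1$. These blocks contain $O(n_l^q)$ indices, and $N_n\ge N_{n_l}$. Their weight thus tends to zero uniformly in $n$, so \eqref{eq:T} fails. \qed

\end{document}
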